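\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{col}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{method}{Method}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\up}{^{\uparrow}}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\sgn}{sgn}

\title{A fully polynomial randomized modulus-based method for diagonally dominant absolute value equations and linear complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the modulus equation $x=Gx+H|x|+c$ with $\|\,|G|+|H|\,\|_\infty\le1-\delta$ and $\|c\|_\infty\le1$, whose rows can be sampled. We present a randomized method that computes any prescribed component of the solution to within $\varepsilon$, with probability at least $2/3$, using at most $(2/(\delta\varepsilon))^C$ samples and real arithmetic operations. The constant $C$ is absolute, the cost does not depend on the dimension, and no sign or monotonicity condition is needed. The result covers strictly diagonally dominant absolute value equations and linear complementarity problems. The exponent $C$ is very large, so this is a complexity result and not a practical solver.
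\end{abstract}

\section{Introduction}

The linear complementarity problem LCP$(q,A)$ asks for $z\in\R^n$ such that
\[
z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0 .
\]
It describes American options, optimal stopping and free boundary problems. In such models $n$ can be too large for even one vector to be stored, and often only a few components are wanted.

The modulus approach of van Bokhoven \cite{vB} and Bai \cite{Bai} writes $z$ and $Az+q$ as diagonal multiples of $|x|+x$ and $|x|-x$. This leads to an equation
\begin{equation}\label{eq:mod}
x=Gx+H|x|+c ,
\end{equation}
which is also the fixed-point form of the absolute value equation \cite{MM}. Zheng and Yin \cite{ZY} accelerated Bai's iteration with a second splitting, Wu and Li \cite{WL} used two previous iterates, and Li, Wang and Liu \cite{LWL} combined both devices with relaxation. For $H_+$-matrices the convergence proofs rest on a nonnegative majorant. In particular, the hypothesis of \cite[Lemma 4.1]{LWL} implies that $|G|+|H|$ has spectral radius less than one. After a diagonal change of variables this becomes
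\begin{equation}\label{eq:dom}
\|\,|G|+|H|\,\|_\infty\le1-\delta,\qquad \|c\|_\infty\le1,\qquad 0<\delta<1 .
\end{equation}
The majorant then guarantees accuracy $\varepsilon$ after about $\delta^{-1}\log(1/(\delta\varepsilon))$ sweeps over all $n$ unknowns. We ask what \eqref{eq:dom} really implies about the cost, and whether the modulus makes \eqref{eq:mod} essentially harder than a linear system.

For $H=0$, random walks give one component at a cost polynomial in $1/\delta$ and $1/\varepsilon$ and independent of $n$. This goes back to von Neumann and Ulam \cite{FL}; see \cite{AKP,FLP,KWY} for recent bounds. For $H\ne0$, averaging does not commute with the modulus. Nested sampling \cite{KMN} has a cost exponential in $1/\delta$. Multilevel Picard methods \cite{BJKK} are polynomial in $1/\varepsilon$ for a fixed discount factor, but the exponent depends on that factor. For general Bellman equations such a dependence is unavoidable \cite{KMN}, so contractivity in the maximum norm is not enough. For optimal stopping with horizon $T$, a monotone special case of \eqref{eq:mod}, Chen and Goldberg \cite{CG} obtained the cost $\exp(O(\varepsilon^{-2}))T^{O(1/\varepsilon)}$.

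In this paper we prove that \eqref{eq:dom} and access to samples of the rows suffice for a cost polynomial in both $1/\delta$ and $1/\varepsilon$ (Theorem \ref{thm:main}). To our knowledge no such bound was known for \eqref{eq:mod}.

The difficulty is that $|\cdot|$ is not monotone. A random walk needs the sign of the solution at each of the roughly $1/\delta$ indices that it visits, and each sign is another instance of the problem. We construct $O(\log(1/(\delta\varepsilon)))$ levels of enclosing intervals and bound the cost by a constant factor per level. Cheap early levels screen out most of the indices at which a sign might have to be examined. A bounded number of modulus sweeps is performed at the others. Progress is measured by one potential, which falls both when the intervals shrink and when fewer signs need attention.

The method is not a choice of parameters in the scheme of \cite{LWL}. It borrows interval iteration \cite{AH}, sequential and multilevel Monte Carlo \cite{Halton,Giles}, Bernoulli factories \cite{KO,Huber}, and the classical $h$-transform and last-exit decomposition of Markov chains.

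Section \ref{sec:2} contains notation and sampling lemmas, and Section \ref{sec:3} describes the method. Its convergence is proved in Section \ref{sec:4} and its cost is bounded in Section \ref{sec:5}. Section \ref{sec:6} concludes.

\section{Preliminaries}\label{sec:2}

Under \eqref{eq:dom}, equation \eqref{eq:mod} has a unique solution $x^*$, and $\|x^*\|_\infty\le1/\delta$. A \emph{sample of row $v$} returns a random number in $[-1,1]$ with mean $c_v$, for instance $c_v$ itself, and one random term of the row. The term is $g_{vi}x_i$ with probability $|g_{vi}|$, it is $h_{vi}|x_i|$ with probability $|h_{vi}|$, and otherwise it is absent. Only its index, its kind and the sign of its coefficient are reported. Samples are independent. A sample, an operation on real numbers and a uniform random number each cost one unit. The letter $C$ denotes absolute constants.

\begin{lemma}\label{lem:normal}
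After replacing $\delta$ by $\delta/2$ and $\varepsilon$ by $\varepsilon\delta^2/6$, we may assume that
\begin{equation}\label{eq:normal}
x=P|x|+c,\qquad \tfrac12\le\sum_i|p_{vi}|\le1-\delta\quad\text{for all }v,\qquad \|c\|_\infty\le\delta .
\end{equation}
\end{lemma}
\begin{proof}
Let $R=1/\delta$ and add unknowns $y_v$ and $z_v$. Consider
\[
x_v=\tfrac12(|z_v|-R)+\tfrac12\Big(\sum_i g_{vi}(|y_i|-R)+\sum_i h_{vi}|x_i|+c_v\Big),
\]
with the same right-hand side plus $R$ for $y_v$ and $z_v$. The unique solution is $x=x^*$, $y_v=z_v=x_v^*+R$. The rows can be sampled, and the constant terms have unbiased estimates bounded by $3R$. Multiply all unknowns by $\delta^2/6$.
\end{proof}

We work with \eqref{eq:normal} until Theorem \ref{thm:main}. For an interval $J$, let $w(J)$ be its width, and put $|J|=\{|z|:z\in J\}$ and $J[r]=J+[-r,r]$. Two intervals are \emph{$r$-close} if corresponding endpoints differ by at most $r$. Sums and expectations of intervals are taken endpoint by endpoint.

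Let $s(J)\in\{\pm1\}$ be the sign of the midpoint of $J$, with $s(J)=1$ if the midpoint is zero, and put $J\up=s(J)J$. Then $|J|=J\up\cap[0,\infty)$. The \emph{position} of a number $b$ in $J$ and the \emph{depth} of $J$ are
\[
\pos(b,J)=\frac{b-\min J}{w(J)},\qquad \dep(J)=\pos(0,J\up).
\]
A small or negative depth means that $|\cdot|$ is linear on most or all of $J$.

\begin{lemma}\label{lem:coin}
Suppose that we can draw unbiased estimates in $[-C_0,C_0]$ of certain numbers. Let $r$ be formed from these numbers, and from known numbers in $[-C_0,C_0]$, by at most $C_0$ arithmetic operations, with every divisor at least $1/C_0$. If $1/C_0\le r\le1-1/C_0$, then a coin with success probability exactly $r$ can be tossed at an expected cost bounded in terms of $C_0$.
\end{lemma}
\begin{proof}
We use Huber's theorem \cite{Huber}. Given $L>1$, $\eta>0$ and a coin with unknown success probability $\pi\le(1-\eta)/L$, an $L\pi$-coin can be tossed with at most $9.5L/\eta$ tosses on average.

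An unbiased estimate in $[-L,L]$ of a number $a\in[\eta,1-\eta]$ gives a coin for $(L-a)/(2L)$. Doubling, complementing and multiplying by $L$ gives an $a$-coin. Bounded unbiased estimates are preserved by sums and by independent products. For division, scale the divisor to $a\in[\eta,1-\eta]$ and put $\tilde a=(1-a)/(1-\eta/2)$. Then
\[
\frac{\eta}{2a}=\sum_{m\ge0}\frac\eta2\Big(1-\frac\eta2\Big)^m\tilde a^m
\]
is the probability that a geometric number of $\tilde a$-coins all succeed.
\end{proof}

We shall analyse ideal random procedures and simulate them approximately. A procedure has \emph{price} $\Pi$ if, for every $\varphi\in(0,1]$ and every admissible input, its output can be simulated within total variation distance $\varphi$ at expected cost at most $\Pi/\varphi$.

\begin{lemma}\label{lem:comp}
Suppose that a procedure makes on average at most $N_i\ge1$ calls to a procedure of price $\Pi_i$, for $i=1,\dots,m$, where elementary operations count as calls of price one. Then it has price $\sum_i2^{i+2}N_i^2\Pi_i$.
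\end{lemma}
\begin{proof}
Simulate calls of type $i$ with error $\varphi/(2^{i+1}N_i)$, and couple the simulation with the ideal execution. They separate with probability at most $\varphi/2$. The expected cost until they separate or finish is at most $B=\sum_i2^{i+1}N_i^2\Pi_i/\varphi$. Abort at cost $2B/\varphi$. The total error is then at most $\varphi$, and the expected cost is at most $2B$.
\end{proof}

\begin{lemma}\label{lem:sure}
Let $a$ be the mean of a procedure of price $\Pi$ with values in $[-1,1]$, and let $0<\alpha\le1$. There is a procedure of price $C\alpha^{-3}\Pi$ whose output is within $\alpha$ of $a$ with probability one.
\end{lemma}
\begin{proof}
By averaging and Hoeffding's inequality, obtain $f_m$ within $\alpha/(8m^2)$ of $a$, except with probability $2^{-m}$, at expected cost $C\alpha^{-3}m^7\Pi$. Put $r_m=\alpha(1-1/m)/2$ and $a_1=f_1$. Let $a_m$ be the point of $[f_m-r_m,f_m+r_m]$ nearest to $a_{m-1}$. If $f_{m-1}$ and $f_m$ are both accurate, then $a_m=a_{m-1}$. Hence the sequence is eventually constant, and its limit is within $\alpha$ of $a$. The limit differs from $a_m$ with probability at most $2^{1-m}$, so $O(\log(2/\varphi))$ terms simulate it.
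\end{proof}

We call such an output a \emph{sure estimate}. Each sure estimate below uses fresh randomness.

\section{The randomized modulus-based method}\label{sec:3}

Fix the constants
\[
d=\tfrac1{20},\quad \theta=\tfrac1{100},\quad \xi=\frac{d\theta}{200},\quad N=\frac{12}{\xi^2},\quad \rho=\frac{2^{-2\nu-5}}{N},\quad \zeta=\frac{d\rho}4,\quad 0<h\le\frac{\zeta\theta}{64}.
\]
The integer $\nu$, then $h$, and then a number of sweeps $M$ are chosen in Theorem \ref{thm:conv}. All of them are absolute constants. The objects defined in this section are never stored for all indices; Section \ref{sec:5} shows how to sample them.

\subsection{Levels and runs}

Level $k$ consists of an interval $I_k(v)$ and a random \emph{label} at each index $v$. We write $w_k(v)$, $s_k(v)$ and $\dep_k(v)$ for the width, sign and depth of $I_k(v)$. A level-$k$ label extends a level-$(k-1)$ label by further random data. It is either \emph{free} or \emph{held}, and it carries two intervals $K_k$ and $J_k$ that stand for $|x_i^*|$, where $i$ is its index. A free label has $J_k=I_k(i)\up$, so it treats the modulus as multiplication by $s_k(i)$. With $\E_i$ denoting expectation over the label at $i$, we always have
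\begin{equation}\label{eq:frame}
I_k(v)=c_v+\sum_ip_{vi}\E_iJ_k=c_v+\sum_ip_{vi}\E_iK_k .
\end{equation}
At level $0$ every label is held and $J_0=K_0=[-1,1]$.

A \emph{state} is a pair $(v,o)$ with an orientation $o\in\{\pm1\}$. A step of a \emph{level-$k$ run} from $(v,o)$ chooses an index $i$ and a label there, with density
\[
|p_{vi}|\,w(J_k)/w_k(v)
\]
relative to the law of the label, and sets $o'=o\sgn p_{vi}$. If the label is held, the run ends. Otherwise it continues from $(i,o's_k(i))$. The widths telescope along a run and $|P|^m\to0$, so runs end almost surely.

By \eqref{eq:frame}, for every bounded function $b'$ of the label and $o'$,
\begin{equation}\label{eq:pos}
b=oc_v+\sum_i|p_{vi}|\E_ib'\quad\Longleftrightarrow\quad \pos(b,oI_k(v))=\E\pos(b',o'J_k),
\end{equation}
where the last expectation is over one step.

\subsection{Screening}

Consider the transition from level $k$ to level $k+1$. Put $g_t=\lfloor k/2^t\rfloor$ and $j_t=k-g_t$ for $t=0,1,\dots$, up to the first $t$ with $g_t=0$. \emph{Stage $t$} works at level $j_t$ and uses
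\[
\xi_t=\xi(\theta/4)^{g_t},\qquad R_t=2^{g_t+1},\qquad \mathcal T_t=\xi_t\mathbb Z\cap[-1,d].
\]
It attaches to each label an independent pair $(\hat d_t,D_t)\in\R\times\{0,1\}$, whose law depends only on the index.

A level-$m$ label is \emph{idle since $j$} if it is free at level $j$ and was inactive in every transition from level $j$ to level $m$. For $j_t\le m\le k$, stage $t$ \emph{drops} a level-$m$ label if the label is idle since $j_t$ and $D_t=1$. A level-$k$ label is \emph{inactive} if some stage drops it, and \emph{active} otherwise. Inactive labels will stay free, so held labels are always active.

The laws of the pairs are defined in the order of $t$. Write $j=j_t$. The number $\hat d_t$ at $i$ is a sure estimate with
\[
\dep_j(i)-\xi_t\le\hat d_t\le\dep_j(i).
\]
For $\tau\in\mathcal T_t$, a step of a level-$j$ run is a \emph{$\tau$-contact} if $o'=1$, the label is free, no earlier stage drops it, and $\hat d_t\ge\tau$. Let $q_\tau(v,o)$ be the probability that a level-$j$ run from $(v,o)$ has no $\tau$-contact. We set $D_t=1$ at $i$ if and only if both of the following tests succeed for every $\tau\in\mathcal T_t$ with $\tau\le\hat d_t$.
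\begin{enumerate}
\item[(a)] A sure estimate of $q_\tau(i,s_j(i))$ with accuracy $\xi_t/4$ is at most $3\xi_t/4$.
\item[(b)] Each of $1/\xi_t$ fresh level-$j$ runs from $(i,s_j(i))$ has a $\tau$-contact.
\end{enumerate}
The idea is that the inequality $|x_i^*|\ge0$ may be ignored when an equally strong one is almost certain to follow.

A contact is \emph{kept} if $D_t=0$. Let $\tilde q_\tau(v,o)$ be the probability that the run has no kept $\tau$-contact. Define a lower bound $b=b_{t,\tau}$ for $ox^*_v$ by
\[
\pos\big(b(v,o),oI_j(v)\big)=\tau-R_t\tilde q_\tau(v,o).
\]
Define its companion $b'$, a function of the label and $o'$, as follows.
\begin{itemize}
\item If the label is held at level $j$, then $\pos(b',o'J_j)=\tau-R_t$.
\item At a kept $\tau$-contact, $\pos(b',o'J_j)=\tau$. In this case $b'\le0$.
\item Otherwise $b'=b(i,o's_j(i))$.
\end{itemize}
Then \eqref{eq:pos} gives
\begin{equation}\label{eq:b}
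b(v,o)=oc_v+\sum_i|p_{vi}|\E_ib' .
\end{equation}

Let $B_k(v)$ be the set of $z$ with $oz\ge b_{t,\tau}(v,o)$ for all $t$, $\tau$ and $o$. For a label at $i$, let $Q_k$ be the intersection of $[0,\infty)$ with the intervals
\[
\big[\,b_{t,\tau}(i,s_{j_t}(i)),\ -b_{t,\tau}(i,-s_{j_t}(i))\,\big],
\]
over all $\tau$ and all $t$ such that the label is free at level $j_t$. For such $t$, every $y\in Q_k$ satisfies $o'y\ge b'$. Finally put
\[
X_k(v)=\bigcap_{m\le k}\big(I_m(v)\cap B_m(v)\big),\qquad Y_k=\bigcap_{m\le k}(K_m\cap Q_m),\qquad X_{-1}(v)=\R .
\]
These intervals collect all the information obtained so far about $x_v^*$ and $|x_i^*|$.

\subsection{The iteration}

For a bounded function $F$ of an active label and $o'$, let $\hat F(v,o)$ be its expected value at the first active label of a level-$k$ run from $(v,o)$. Given intervals $K^l$ at the active labels, define intervals $I^l(v)$ by
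\begin{equation}\label{eq:Il}
\pos(\min oI^l(v),oI_k(v))=\hat\Gamma^l(v,o),\qquad \Gamma^l=\pos(\min o'K^l,o'J_k).
\end{equation}
By \eqref{eq:pos}, $I^l$ satisfies \eqref{eq:frame} with $K^l$ at active labels and $s_k(i)I^l(i)$ at inactive ones. Each $K^l$ is recorded by the positions of its endpoints in $J_k$. The \emph{size} of a label at $i$ is $\sigma_k=\max\{w_k(i),w(J_k)\}$.

\begin{method}[Transition from level $k$ to level $k+1$]\label{meth}\ 
\begin{enumerate}
\item[\bf Step 1.] Screen the labels. At each active label, use sure estimates to find intervals $Y'\subset Q'$ with
\[
Y_k\subset Y'\subset Y_k[h\,w(J_k)],\qquad Q_k\subset Q'\subset Q_k[h\,w(J_k)].
\]
Let $K^0=Y'$. If its width is less than $\theta w(J_k)$, enlarge it inside $Q'$ to that width.
\item[\bf Step 2.] For $l=1,\dots,M$, find at each active label an interval $Z$ with
\[
|I^{l-1}(i)|\subset Z\subset|I^{l-1}(i)|[h\sigma_k].
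\]
Let $K^l=K^{l-1}\cap Z$. If its width is less than $\theta w(J_k)$, enlarge it inside $K^{l-1}$ to that width.
\item[\bf Step 3.] Choose one number $l=l_k$, common to all indices, uniformly from $\{1,\dots,M\}$. Put $I_{k+1}=I^l$, and $K_{k+1}=K^l$ at active labels. Inactive labels stay free, with $K_{k+1}=J_{k+1}=I_{k+1}(i)\up$.
\item[\bf Step 4.] Use sure estimates to \emph{release} some active labels. A label may be released only if
\[
\dep_{k+1}(i)\le d\quad\text{and}\quad K_{k+1}\text{ is }\zeta w_{k+1}(i)\text{-close to }I_{k+1}(i)\up .
\]
It must be released if this holds with $d/2$ and $\zeta/2$. A released label becomes free with probability $1-\rho$. Otherwise it is held, with $J_{k+1}$ defined by
\[
\rho J_{k+1}+(1-\rho)I_{k+1}(i)\up=K_{k+1}.
\]
An active label that is not released is held, with $J_{k+1}=K_{k+1}$.
\end{enumerate}
\end{method}

\section{Convergence analysis}\label{sec:4}

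We first show that the screening leaves few labels and loses little information.

\begin{lemma}\label{lem:count}
A level-$j_t$ run contains on average at most $12/\xi_t^2$ free labels that none of the stages $0,\dots,t$ drops. Moreover, $\tilde q_\tau\le q_\tau+\xi_t$.
\end{lemma}
\begin{proof}
Write $q_\tau(i)=q_\tau(i,s_{j_t}(i))$. Test (a) fails only if $q_\tau(i)>\xi_t/2$. Hence, given $\hat d_t$,
\[
\Pr(D_t=0)\le\frac3{\xi_t}\sum_{\tau\le\hat d_t}q_\tau(i).
\]
The expected sum of $q_\tau(i)$ over the $\tau$-contacts of a run is the probability that the run has a last $\tau$-contact, which is at most one. There are at most $2/\xi_t$ thresholds. So the steps with $o'=1$ contribute at most $6/\xi_t^2$. Reversing the initial orientation gives the same bound for $o'=-1$.

A contact at $i$ fails to be kept with probability at most $(1-q_\tau(i))^{1/\xi_t}$. Since $(1-q)^{1/\xi_t}(q+\xi_t)\le\xi_t$ for $q\in[0,1]$, the function $q_\tau+\xi_t$ is a supersolution of the one-step equation for $\tilde q_\tau$. Runs end almost surely, so it dominates $\tilde q_\tau$.
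\end{proof}

\begin{prop}\label{prop}
Method \ref{meth} is well defined. For all $k$ and all choices of $l_0,l_1,\dots$, equation \eqref{eq:frame} and the following statements hold almost surely.
\begin{enumerate}
\item[\rm(I1)] $x_v^*\in I_k(v)$, and $|X_{k-1}(i)\cap I_k(i)|\subset K_k$.
\item[\rm(I2)] A free label has $\dep_k(i)\le d$. If it is idle since $j$, then $s_k(i)=s_j(i)$.
\item[\rm(I3)] $I_k(v)\subset I_j(v)[d\,w_j(v)]$ for $j\le k$. In particular $w_k\le1.1w_j$.
\item[\rm(I4)] $K_k$ and $J_k$ are $d\,w(J_k)$-close. For $k\ge1$ we have $\theta\le w_k/w_{k-1}\le2$ and $\theta/2\le w(J_k)/w(J_{k-1})\le2$. A label that was active in the last transition has $K_k\subset Y_{k-1}[2\theta w(J_{k-1})]$.
\end{enumerate}
\end{prop}

Level $0$ has these properties, since $I_0(v)\subset[-1,1]$. In the next four lemmas we assume them for all levels up to $k$ and study the transition to level $k+1$. If a label at $i$ is free at level $j=j_t$, then (I2) and $\tau\le d$ give
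\begin{equation}\label{eq:far}
\min I_j(i)\up\ge-d\,w_j(i),\qquad b_{t,\tau}(i,-s_j(i))\le-(1-2d)w_j(i).
\end{equation}

\begin{lemma}\label{lem:valid}
We have $x_v^*\in X_k(v)$ and $o'|x_i^*|\ge b'$. Moreover,
\[
|X_k(i)|\subset Y_k,\qquad c_v+\sum_ip_{vi}\E_iY_k\subset X_k(v).
\]
\end{lemma}
\begin{proof}
Fix $t$ and $\tau$, and let $j=j_t$. Consider a label that is free at level $j$, and put $s=s_j(i)$. Suppose that $z\in I_j(i)$ satisfies $oz\ge b(i,o)-\Delta$ for both $o$, with $\Delta\ge0$. Then $|z|\ge sz\ge b(i,s)-\Delta$. By \eqref{eq:far},
\[
-|z|=\min\{-sz,sz\}\ge b(i,-s)-\Delta .
\]
Hence $o'|z|\ge b'-\Delta$. For a label held at level $j$, every $y\in K_j$ has $o'y\ge b'$, by (I4).

Apply this to $x^*$, with $\Delta$ the largest violation of the inequalities $ox_v^*\ge b(v,o)$, or zero if there is none. Equation \eqref{eq:b} gives $\Delta\le(1-\delta)\Delta$, so $\Delta=0$. This proves the first two claims by induction on $k$.

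The same computation with $\Delta=0$ gives $|X_k(i)|\subset Q_k$. The third claim follows from this, (I1) and induction. Finally, every $y\in Y_k$ lies in each $K_m$, $m\le k$, and satisfies $o'y\ge b'$ for the bounds of all transitions so far. So the last claim follows from \eqref{eq:frame} and \eqref{eq:b}.
\end{proof}

Fix $t$, $\tau$ and a level $m$ with $j=j_t\le m\le k$. Call a step of a level-$m$ run \emph{regular} if its label is free at both levels $j$ and $m$, if $s_j(i)=s_m(i)$, and if it is not a kept $\tau$-contact of stage $t$. At a regular step, $b'$ is the value of $b$ at the next state. By \eqref{eq:pos} and \eqref{eq:b}, the level-$m$ position of $b$ is therefore a martingale up to the first irregular step.

\begin{lemma}\label{lem:break}
A label held at level $j$ has $\pos(b',o'J_m)\le-\frac12$. At any irregular step whose label is free at level $m$, one of the following holds.
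\begin{enumerate}
\item[\rm(i)] $\pos(b',o'J_m)\le-\frac12$.
\item[\rm(ii)] $o'=1$, $b'\le\max\{0,-s_m(i)x_i^*\}$, and none of the stages $0,\dots,t$ drops the level-$m$ label.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the label be held at level $j$. By (I1) and (I4), the position of $o'|x_i^*|$ is at least $-d$ in $o'J_j$ and at most $1+d$ in $o'J_m$. Hence
\[
o'|x_i^*|-b'\ge(R_t-2d)w(J_j)\ge(2-2d)w(J_m),
\]
and $\pos(b',o'J_m)\le-1+3d$.

A kept contact satisfies (ii). There remains a label that is free at both levels with $s_m(i)=-s_j(i)$. By (I2) it is not idle since $j$, so the stages $0,\dots,t$ do not drop it. If $o'=1$, then $b'\le\max\{0,s_j(i)x_i^*\}$, which is (ii). If $o'=-1$, then (I3) and \eqref{eq:far} give $\max J_m\le2d\,w_j(i)$ and $b'\le-(1-2d)w_j(i)$. The position of $b'$ in $-J_m$ is then at most $-(1-4d)/1.1<-\frac12$.
\end{proof}

The next lemma shows that lower and upper bounds from different stages leave room for the enlargement in Step 1.

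\begin{lemma}\label{lem:room}
Every label has $w(Q_k)\ge w(J_k)/4$.
\end{lemma}
\begin{proof}
Let $b=b_{t,\tau}$ and $\bar b=b_{t',\tau'}$ with $t\le t'$, and put $m=j_{t'}$. We claim that
\begin{equation}\label{eq:sep}
b(v,o)+\bar b(v,-o)\le-\tfrac12w_m(v).
\end{equation}
Equivalently, the position of $b(v,o)$ in $oI_m(v)$ and that of $\bar b(v,-o)$ in $-oI_m(v)$ have sum at most $\frac12$. Follow a level-$m$ run from $(v,o)$ until a step is irregular for $b$, or is irregular for $\bar b$ when the orientation is reversed. Both positions are martingales until then, so it suffices to check their sum at that step. The position of $\bar b'$ is always at most $d$. There are three cases.
\begin{itemize}
\item The label is held at level $m$. The position of $b'$ is at most $1+d$ by Lemma \ref{lem:valid}, and that of $\bar b'$ is at most $d-2$.
\item The label is free at level $m$ and the step is irregular for $b$. By Lemma \ref{lem:break} and \eqref{eq:far}, the position of $b'$ is at most $2d$.
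\item The step is regular for $b$ and is a kept contact for $\bar b$. Then $o'=-1$ and $\bar b'\le0$. By \eqref{eq:far} and (I3), $b'\le-(1-2d)w_{j_t}(i)\le-\frac12w_m(i)$.
\end{itemize}
This proves \eqref{eq:sep}.

If $Q_k$ is bounded, its upper endpoint comes from some level $j$ at which the label is free, and is at least $(1-2d)w_j(i)$. Suppose that the lower endpoint is $0$, or comes from a level with the opposite sign. Then it is at most $\max\{0,-s_j(i)x_i^*\}\le d\,w_j(i)$. Otherwise \eqref{eq:sep} applies. In all cases $w(Q_k)\ge\frac12w_m(i)$ for some level $m\le k$ at which the label is free.

It remains to show that $w(J_{m'})\le2w_m(i)$ for $m\le m'\le k$. If the label is free at level $m'$, this is (I3). Otherwise it was active in the preceding transition and $Y_{m'-1}\subset K_m$. So (I4) and induction on $m'$ give
\[
w(J_{m'})\le\frac{1.1+8\theta}{0.9}\,w_m(i)\le2w_m(i).\qedhere
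\]
\end{proof}

We now show that the information ignored at inactive labels is recovered at active ones. Put $\eta=d\theta/5$.

\begin{lemma}\label{lem:shadow}
Let $F$ be a bounded function of an active label and $o'$, with
\[
F\ge-\tfrac12,\qquad F\ge\pos(\inf o'Q_k,o'J_k).
\]
For almost every inactive label, with index $v$ and $s=s_k(v)$,
\[
sx_v^*\ge-\eta\,w_k(v),\qquad \hat F(v,s)\ge\dep_k(v)-\eta .
\]
\end{lemma}
\begin{proof}
Put $\eta_t=d\theta2^{-g_t}/20$ and $\Delta_t=2\sum_{t'>t}\eta_{t'}$, so that $\eta_t+\Delta_t\le\eta$. We prove by downward induction on $t$ that, if stage $t$ drops the label, then
\begin{equation}\label{eq:shadow}
sx_v^*\ge-\eta_tw_k(v),\qquad \hat F(v,s)\ge\dep_k(v)-\eta_t-\Delta_t .
\end{equation}
Let $j=j_t$. By (I2), $s=s_j(v)$. If $\hat d_t<-1$, then (I3) gives $\dep_k(v)\le-\frac12$, and \eqref{eq:shadow} is immediate.

Otherwise let $\tau$ be the largest threshold with $\tau\le\hat d_t$, and put $b=b_{t,\tau}$. Then $\tau\ge\dep_j(v)-2\xi_t$. Test (a) and Lemma \ref{lem:count} give $\tilde q_\tau(v,s)\le2\xi_t$. Since $w_k\ge\theta^{g_t}w_j$,
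\[
b(v,s)\ge-3R_t\xi_tw_j(v)\ge-\eta_tw_k(v).
\]
This proves the first inequality in \eqref{eq:shadow}. It also shows that the level-$k$ position $f$ of $b$ satisfies $f(v,s)\ge\dep_k(v)-\eta_t$. So it suffices to prove $f\le\hat F+\Delta_t$.

Follow a level-$k$ run to its first active label or irregular step, and let $f'=\pos(b',o'J_k)$ there. At an active label, $f'\le F$. This follows from the definition of $Q_k$ if the label is free at level $j$, and from Lemma \ref{lem:break} if it is held there. At an inactive label, case (i) of Lemma \ref{lem:break} gives $f'\le-\frac12\le\hat F$. In case (ii), the label is dropped by a stage $t'>t$, and the induction hypothesis gives
\[
f'\le\dep_k(i)+\eta_{t'}\le\hat F(i,s_k(i))+2\eta_{t'}+\Delta_{t'}\le\hat F(i,s_k(i))+\Delta_t .
\]
Taking expectations completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Step 1 is possible by Lemma \ref{lem:room}. It gives
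\[
Y_k\subset K^0\subset Y_k[(\theta+h)w(J_k)],\qquad K^0\subset Q_k[h\,w(J_k)].
\]
Since $Y_k\subset K_k$, all the nested intervals $K^l$ have $\theta\le w(K^l)/w(J_k)\le1.2$. By \eqref{eq:Il}, the intervals $I^l$ are nested too, and $\theta\le w(I^l)/w_k\le1.2$.

\emph{Signs.} Apply Lemma \ref{lem:shadow} with $F=\Gamma^0+h$. At an inactive label,
\[
\min s_k(i)I^l(i)\ge\min s_k(i)I^0(i)\ge-(\eta+h)w_k(i)\ge-d\,w(I^l(i)).
\]
Thus $I^l(i)$ has sign $s_k(i)$ and depth at most $d$. Together with Step 4 this proves (I2) at level $k+1$. Equation \eqref{eq:frame} also follows, because Step 4 preserves means.

\emph{Enclosure.} Suppose that $|x_i^*|\in K^l$ at all active labels, as is true for $l=0$. Let $\Delta$ be the largest distance from $x_v^*$ to $I^l(v)$. At inactive labels the distance from $|x_i^*|$ to $I^l(i)\up$ is at most $\Delta$. Hence $\Delta\le(1-\delta)\Delta$ and $x^*\in I^l$. It follows that $|x_i^*|\in K^{l+1}$, so the intersections in Step 2 are never empty. By nesting and Lemma \ref{lem:valid},
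\[
K^l\supset Y_k\cap|I^l(i)|\supset|X_k(i)\cap I^l(i)| .
\]
At inactive labels, $K_{k+1}\supset|I_{k+1}(i)|$. This proves (I1).

\emph{Nesting.} Put $f(v,o)=\pos(\min oX_k(v),oI_k(v))$ and $F=\pos(\min o'Y_k,o'J_k)$, where $F$ is now defined at all labels. By Lemma \ref{lem:valid}, $f\le\E F$ over one step. On active labels $F$ satisfies the hypotheses of Lemma \ref{lem:shadow}.

At an inactive label let $s=s_k(i)$, and recall that $Y_k\supset|X_k(i)|$ and $x_i^*\in X_k(i)$. If $o'=-1$, this gives $F\le f(i,-s)$. If $o'=1$, it gives $\min Y_k\le\max\{\min sX_k(i),0,-sx_i^*\}$. By Lemma \ref{lem:shadow},
\[
F\le\max\{f(i,s),\dep_k(i)+\eta\}\le\max\{f(i,s),\hat F(i,s)+2\eta\}.
\]
Since runs end almost surely, $f\le\hat F+2\eta$. Moreover $\Gamma^0\ge F-\theta-h$. Therefore, for $j\le k$,
\[
I_{k+1}(v)\subset I^0(v)\subset X_k(v)[2\theta w_k(v)]\subset I_j(v)[2.2\,\theta w_j(v)],
\]
which proves (I3).

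Finally, at a released label both $K_{k+1}$ and $J_{k+1}$ are $(d/4)w_{k+1}(i)$-close to $I_{k+1}(i)\up$. With the bounds at the start of the proof, this gives (I4).
\end{proof}

\begin{theorem}\label{thm:conv}
There are absolute constants $\nu$, $h$ and $M$ such that, for every system \eqref{eq:normal}, every index $v_0$ and every $k$,
\[
x_{v_0}^*\in I_k(v_0),\qquad \E\,w_k(v_0)^\nu\le2^{\nu-k}/\delta .
\]
The expectation is over $l_0,\dots,l_{k-1}$.
\end{theorem}
\begin{proof}
Let $\mu$ be row $v_0$ of $\sum_{m\ge1}|P|^m$, so that $\sum_i\mu_i\le1/\delta$. For a function $F$ of the label, write $\langle F\rangle=\sum_i\mu_i\E_iF$. Suppose that $u(v)=\sum_i|p_{vi}|\E_iu'$ with $u'\ge0$. Apply Jensen's inequality in each row, and sum with the weights $\mu_v+\mathbf 1_{v=v_0}$. This gives
\begin{equation}\label{eq:jensen}
u(v_0)^\nu\le\langle u'^{\,\nu}-u^\nu\rangle ,
\end{equation}
where $u$ is evaluated at the index of the label. Define the potential
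\[
\Phi_k=\langle\mathbf 1_{\rm held}\,\sigma_k^\nu\rangle .
\]
Then $\Phi_0\le2^\nu/\delta$. Taking $u=w_k$ and $u'=w(J_k)$ in \eqref{eq:jensen} gives $w_k(v_0)^\nu\le\Phi_k$. So it suffices to show that $\E\Phi_{k+1}\le\Phi_k/2$, where the expectation is over $l_k$.

\emph{The weight of the active labels.} Let $n(v)$ be the expected number of free active labels in a level-$k$ run from $v$. Lemma \ref{lem:count} for the last stage gives $n\le N$. Put
\[
u=w_k\Big(1-\frac n{2N+2}\Big).
\]
Let $u'=w(J_k)$ at held labels, and $u'=u(i)-\mathbf 1_{\rm active}\,w_k(i)/(2N+2)$ at free labels. Then $u(v)=\sum_i|p_{vi}|\E_iu'$. At a free active label, $u^\nu-u'^{\,\nu}\ge2^{-\nu}w_k^\nu/(N+1)$. So \eqref{eq:jensen} gives
\begin{equation}\label{eq:S}
S:=\langle\mathbf 1_{\rm active}\,\sigma_k^\nu\rangle\le2^{\nu+2}N\,\Phi_k .
\end{equation}

\emph{Gains and losses of width.} For an active label write $\sigma=\sigma_k$, $a=w_{k+1}(i)$ and $\kappa=w(K_{k+1})$. By (I4), $\sigma_{k+1}\le2\sigma$, and also $\kappa\le2\sigma$. Let $U$ be the event that
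\[
w(I^{l-1}(i))-w(I^l(i))>h\,w_k(i).
\]
As the $I^l$ are nested, $U$ has probability at most $\omega=2/(Mh)$ over $l=l_k$. If $U$ fails and $\kappa>\theta w(J_k)$, then no enlargement took place in sweep $l$, and
\begin{equation}\label{eq:tight}
K_{k+1}\subset|I_{k+1}(i)|[2h\sigma].
\end{equation}
In all cases, therefore,
\[
(\kappa^\nu-a^\nu)_+\le\big(2^\nu\mathbf 1_U+\theta^\nu+2^{\nu+1}\nu h\big)\sigma^\nu .
\]
Apply \eqref{eq:jensen} with $u=w_{k+1}$ and $u'=w(K_{k+1})$. Inactive labels contribute zero, so the losses are bounded by the gains:
\begin{equation}\label{eq:loss}
\E\langle\mathbf 1_{\rm active}(a^\nu-\kappa^\nu)_+\rangle\le\big(2^\nu\omega+\theta^\nu+2^{\nu+1}\nu h\big)S .
\end{equation}

\emph{Labels that are not released.} We claim that an active label is released unless
\[
U\text{ occurs},\qquad\text{or}\quad \max\{a,\kappa\}\le2\theta\sigma,\qquad\text{or}\quad\kappa\le(1-\zeta/8)a .
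\]
If none of these holds, then $\kappa>\theta\sigma$, so \eqref{eq:tight} holds. Hence $a\ge\theta\sigma/2$ and $2h\sigma\le\zeta a/16$. Since $\kappa>(1-\zeta/8)a$, the interval $K_{k+1}$ is $(3\zeta a/16)$-close to $I_{k+1}(i)\up$. Since $\min K_{k+1}\ge-\zeta a/16$, we also have $\dep_{k+1}(i)\le\zeta/4$. The label must then be released, as claimed.

In the third alternative, an unreleased label has $\sigma_{k+1}^\nu=a^\nu\le(8/\zeta)(a^\nu-\kappa^\nu)$. A released label is held with probability $\rho$, and inactive labels are never held. With \eqref{eq:loss} we obtain
\[
\E\Phi_{k+1}\le\Big[2^\nu\rho+2^\nu\omega+(2\theta)^\nu+\frac8\zeta\big(2^\nu\omega+\theta^\nu+2^{\nu+1}\nu h\big)\Big]S .
\]
Now use \eqref{eq:S}. The term with $\rho$ contributes at most $\Phi_k/8$. The terms with $\theta$ contribute at most $CN^2(8\theta)^\nu\Phi_k$, where $C$ does not depend on $\nu$. Choose $\nu$ so that this is at most $\Phi_k/8$. Then choose $h$, and finally $M$, so that the terms with $h$ and with $\omega$ each contribute at most $\Phi_k/8$.
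\end{proof}

\section{Computational cost}\label{sec:5}

Fix $l_0,l_1,\dots$. Let $\Pi_k\ge1$ be a common price for the following three procedures.
\begin{enumerate}
\item[(P1)] Generate a level-$k$ run. Each label records its status at every level, its signs where it is free, and the positions of its intervals $K^l$ where it was active.
\item[(P2)] Draw a bounded variable with mean $\pos(\min oI_k(v),oI_{k-1}(v))$. For $k=0$ the mean is $\min oI_0(v)$.
\item[(P3)] Let $w$ be $w_k(v)$, or $w(J_k)$ for a given label. Given a number $a$ with $w/a\in[\frac18,\frac12]$, toss a coin with success probability $w/a$.
\end{enumerate}
Since the row sums of $|P|$ are at least $\frac12$, we have $\Pi_0\le C$.

\begin{lemma}\label{lem:cost}
We can take $\Pi_{k+1}\le\sum_{j\le k}C^{k-j+1}\Pi_j$. Consequently $\Pi_k\le C^{k+1}$.
\end{lemma}
\begin{proof}
Write $S_k$ for any bound of the form $\sum_{j\le k}C^{k-j+1}\Pi_j$. The constant in it will be enlarged only a bounded number of times. We use Lemma \ref{lem:comp} throughout, ordering the subroutines by the distance of their level from the current one.

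\emph{Structure of runs.} To generate a level-$(k+1)$ run, generate a level-$k$ run and cut it at its first active label. Construct $K_{k+1}$ there. Accept this part with the known probability $w(K_{k+1})/(2w(J_k))$, and otherwise start again. The overall acceptance probability is $w_{k+1}/(2w_k)\ge\theta/2$.

If the last label is not released, the run ends. If it is released, declare it free with probability
\begin{equation}\label{eq:continue}
(1-\rho)\,w_{k+1}(i)/w(K_{k+1})\in[\tfrac14,1-\tfrac\rho2]
\end{equation}
and continue from it in the same way; otherwise it is held. By Step 4, these weights give exactly the law of a level-$(k+1)$ run.

It follows that a level-$m$ run is assembled from initial parts of level-$j$ runs, at most $C^{m-j}$ of them on average, including the rejected ones. In each part, all labels but the last are idle since $j$. In particular, a level-$m$ run has expected length at most $C^m$. The cost of reading and storing its labels is absorbed by the term $j=0$ of $S_m$.

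\emph{Estimates of intervals.} The endpoints of $I_k(v)$ are obtained recursively from the means in (P2). Each level magnifies errors by at most a constant factor, and by (I4) it changes the width by at most a constant factor. So sure estimates of the level-$j$ means with accuracy $\alpha C^{-(k-j+1)}$ give the endpoints of $I_k(v)$ with accuracy $\alpha w_k(v)$. By Lemma \ref{lem:sure} the price is $\alpha^{-C}S_k$.

The same holds for $J_k$ and $K_k$, with accuracy $\alpha w(J_k)$. Indeed, these are formed from $J_{k-1}$ by recorded positions, and $I_k(i)$ enters only when its width is comparable to $w(J_k)$.

\emph{Screening.} We evaluate the stages in order, and draw the pair of stage $t$ only at labels that are idle since $j_t$ and have not yet been dropped.

A level-$j_t$ run contains on average at most $C^{g_t+1}$ free labels that no earlier stage drops. For $t=0$ it has no free labels. For $t>0$, split it into parts of level-$j_{t-1}$ runs, apply Lemma \ref{lem:count} to stage $t-1$, and use $g_{t-1}\le2g_t+1$. Splitting once more, we see that a run at any level between $j_t$ and $k$ needs the pair of stage $t$ at most $C^{g_t+1}$ times on average.

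Let $W_t$ be the price of that pair. It requires $C^{g_t+1}$ level-$j_t$ runs with their contacts, and $C^{g_t+1}$ sure estimates of accuracy $C^{-g_t-1}$. Hence
\[
W_t\le C^{g_t+1}\Big(S_{j_t}+\sum_{t'<t}C^{g_{t'}+1}W_{t'}\Big).
\]
Thus $V_t=\sum_{t'\le t}C^{g_{t'}+1}W_{t'}$ satisfies $V_t\le C_1^{g_t+1}(S_{j_t}+V_{t-1})$ for an absolute constant $C_1$. The gaps halve, so $\sum_{t'\ge t}(g_{t'}+1)\le3g_t+1$. Therefore
\begin{equation}\label{eq:cascade}
V_t\le\sum_{t'\le t}C_1^{3g_{t'}+1}S_{k-g_{t'}}\le S_k .
\end{equation}
So a level-$k$ run with its active labels identified has price $S_k$.

\emph{Steps 1, 2 and 4.} To estimate $Y_k$ and $Q_k$ with accuracy $h\,w(J_k)$, we estimate $K_m$ and $Q_m$ for all $m\le k$. By (I4), the relative accuracy $C^{-(k-m+1)}$ suffices for $K_m$.

For $Q_m$, consider a stage of transition $m$ that works at a level $j$ where the label is free. Then $w_j(i)=w(J_j)\le C^{k-j}w(J_k)$. So we need $I_j(i)$ and at most $C^{m-j+1}$ probabilities $\tilde q_\tau$, each with relative or absolute accuracy $C^{-(k-j+1)}$, respectively. By \eqref{eq:cascade} for transition $m$ and Lemma \ref{lem:sure}, the price of $Q_m$ is $C^{k-m+1}S_m$. Summing over $m$ shows that Step 1 has price $S_k$.

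Sweep $l$ needs sure estimates of constant accuracy of the means \eqref{eq:Il} for $l-1$, and of $I_k(i)$ and $J_k$. Each sweep therefore multiplies the price by a constant, and there are only $M$ sweeps. The release test likewise needs only constant relative accuracy. Hence Steps 2 and 4, and procedure (P2) at level $k+1$, have price $S_k$.

\emph{Exact coins.} Sure estimates supply normalizing numbers $a$ for (P3) at level $k$. The ratio $w_{k+1}/w_k$ has a bounded unbiased estimate by (P2), and $w(K_{k+1})/w(J_k)$ is recorded at active labels. The width of $J_{k+1}$ is $w(K_{k+1})$, or $w_{k+1}(i)$, or, at a released label,
\[
\big(w(K_{k+1})-(1-\rho)w_{k+1}(i)\big)/\rho .
\]
At a released label all these widths are comparable. So Lemma \ref{lem:coin} provides both the coin \eqref{eq:continue} and (P3) at level $k+1$, at price $S_k$. Then (P1) at level $k+1$ has price $S_k$ as well.

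Finally, the recursion implies $\Pi_k\le(2C)^k\Pi_0$ by induction.
\end{proof}

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm with the following property. Let \eqref{eq:mod} satisfy \eqref{eq:dom}, and suppose that its rows can be sampled. Given $\delta$, $\varepsilon\in(0,1)$ and an index $v$, the algorithm returns $\hat x$ with
\[
\Pr\big(|\hat x-x_v^*|\le\varepsilon\big)\ge\tfrac23,
\]
using at most $(2/(\delta\varepsilon))^C$ samples and operations.
\end{theorem}
\begin{proof}
Pass to \eqref{eq:normal} by Lemma \ref{lem:normal}. Put $k=\lceil\log_2(6\,(2/\varepsilon)^\nu/\delta)\rceil$ and draw $l_0,\dots,l_{k-1}$. By Theorem \ref{thm:conv} and Markov's inequality, $w_k(v)\le\varepsilon$ with probability at least $5/6$.

A sure estimate of the midpoint of $I_k(v)$ with accuracy $w_k(v)/2$ is within $w_k(v)$ of $x_v^*$. By Lemma \ref{lem:cost} and its proof, this estimate has price $C^{k+1}$. Simulate it with error $1/12$, and abort at twelve times the bound on its expected cost. The total failure probability is at most $1/6+1/12+1/12$.
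\end{proof}

Taking the median of $O(\log(1/\beta))$ repetitions reduces the failure probability to $\beta$.

\begin{col}
Each of the following quantities can be computed to within $\varepsilon$, with probability at least $2/3$, at cost $(2/(\delta\varepsilon))^C$. In (i) and (ii) we assume that the rows, divided by their diagonal entries $a_{vv}>0$, can be sampled.
\begin{enumerate}
\item[\rm(i)] A component of the solution of $Ax-B|x|=f$, if for all $v$
\[
\sum_{i\ne v}|a_{vi}|+\sum_i|b_{vi}|\le(1-\delta)a_{vv},\qquad |f_v|\le a_{vv}.
\]
\item[\rm(ii)] A component of the solution of LCP$(q,A)$, if $\sum_{i\ne v}|a_{vi}|\le(1-\delta)a_{vv}$ and $|q_v|\le a_{vv}$ for all $v$.
\item[\rm(iii)] The optimal stopping value of a finite Markov chain with horizon $T$ and payoffs in $[0,1]$, if transitions can be simulated and payoffs evaluated at unit cost. Here $\delta=1/(T+1)$.
\end{enumerate}
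\end{col}
\begin{proof}
Let $D$ be the diagonal of $A$. For (i), take $G=I-D^{-1}A$, $H=D^{-1}B$ and $c=D^{-1}f$. For (ii), take $G=H=\frac12(I-D^{-1}A)$ and $c=-D^{-1}q$; then $z=\frac12(x+|x|)$ solves the LCP.

For (iii), let $r_t$ be the payoff, and let $y_t$ be the continuation value minus $r_t$, with $y_T=0$. Then $y_t=\E_t[r_{t+1}+(y_{t+1})_+]-r_t$. Since $y_+=\frac12(y+|y|)$, the unknowns $x_t=(1-\delta)^{T-t}y_t$ satisfy \eqref{eq:mod} and \eqref{eq:dom}. The value is $r_0+(y_0)_+$, and $(1-\delta)^T\ge1/3$.
\end{proof}

\section{Conclusions}\label{sec:6}

The majorant condition used to prove convergence of modulus-based iterations has a much stronger consequence. Once it is written in the form \eqref{eq:dom} and the rows can be sampled, any component of the solution can be computed at a cost polynomial in $1/\delta$ and $1/\varepsilon$, whatever the dimension and the signs. In this sense the modulus equation is as tractable as a diagonally dominant linear system, in contrast with general Bellman equations.

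The result has three limitations. The exponent is enormous, and for that reason we report no numerical experiments. For a general $H_+$-matrix, a scaling that makes it diagonally dominant must be supplied. The proof also uses the fact that the modulus has a single kink, and it does not cover arbitrary $1$-Lipschitz nonlinearities. Finding a version with a small exponent is the natural next problem.

\begin{thebibliography}{99}
\bibitem{AH} G. Alefeld, J. Herzberger, Introduction to Interval Computations, Academic Press, 1983.
\bibitem{AKP} A. Andoni, R. Krauthgamer, Y. Pogrow, On solving linear systems in sublinear time, arXiv:1809.02995.
\bibitem{Bai} Z.-Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, Numer. Linear Algebra Appl. 17 (2010) 917--933.
\bibitem{BJKK} C. Beck, A. Jentzen, K. Kleinberg, T. Kruse, Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems, Preprint BUW-IMACM 23/04, 2023.
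\bibitem{vB} W.M.G. van Bokhoven, Piecewise-Linear Modelling and Analysis, thesis, Eindhoven, 1981.
\bibitem{CG} Y. Chen, D.A. Goldberg, Polynomial-time algorithm for optimal stopping with fixed accuracy, Stochastic Systems (2026), doi:10.1287/stsy.2024.0075. The bound quoted is Corollary 2 of the earlier version, arXiv:1807.02227.
\bibitem{FLP} W. Feng, Z. Li, P. Peng, Sublinear-time algorithms for diagonally dominant systems and applications to the Friedkin--Johnsen model, arXiv:2509.13112.
\bibitem{FL} G.E. Forsythe, R.A. Leibler, Matrix inversion by a Monte Carlo method, Math. Tables Aids Comput. 4 (1950) 127--129.
\bibitem{Giles} M.B. Giles, Multilevel Monte Carlo path simulation, Oper. Res. 56 (2008) 607--617.
\bibitem{Halton} J.H. Halton, Sequential Monte Carlo, Proc. Cambridge Philos. Soc. 58 (1962) 57--78.
\bibitem{Huber} M. Huber, Nearly optimal Bernoulli factories for linear functions, Combin. Probab. Comput. 25 (2016) 577--591.
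\bibitem{KO} M.S. Keane, G.L. O'Brien, A Bernoulli factory, ACM Trans. Model. Comput. Simul. 4 (1994) 213--219.
\bibitem{KMN} M. Kearns, Y. Mansour, A.Y. Ng, A sparse sampling algorithm for near-optimal planning in large Markov decision processes, Mach. Learn. 49 (2002) 193--208.
\bibitem{KWY} T.C. Kwok, Z. Wei, M. Yang, On solving asymmetric diagonally dominant linear systems in sublinear time, arXiv:2509.13891.
\bibitem{LWL} D.-K. Li, L. Wang, Y.-Y. Liu, A relaxation accelerated two-sweep modulus-based matrix splitting iteration method for solving linear complementarity problems, arXiv:2012.00214.
\bibitem{MM} O.L. Mangasarian, R.R. Meyer, Absolute value equations, Linear Algebra Appl. 419 (2006) 359--367.
\bibitem{WL} S.-L. Wu, C.-X. Li, Two-sweep modulus-based matrix splitting iteration methods for linear complementarity problems, J. Comput. Appl. Math. 302 (2016) 327--339.
\bibitem{ZY} N. Zheng, J.-F. Yin, Accelerated modulus-based matrix splitting iteration methods for linear complementarity problem, Numer. Algorithms 64 (2013) 245--262.
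\end{thebibliography}

\end{document}
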